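# Perfect dismantling: the exact C-dismantling density of random 3- and 4-regular graphs for large finite C

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $C$-dismantling (CD) problem asks for a smallest vertex set whose removal leaves no component with more than $C$ vertices. On a $K$-regular graph without short cycles, the best conceivable solution is *perfect*: the removed set is independent, and every remaining component is a tree with exactly $C$ vertices. We ask when a random regular graph asymptotically attains the density of such a solution. We prove that it does for $K=3$ and $K=4$ and every sufficiently large fixed $C$. The minimum density is then $(C+2)/(4C+2)$ and $(C+1)/(3C+1)$ respectively, and the zero-temperature entropy is explicit and positive. The perfect density is not attained if $K\ge5$, if $K=4$ and $C\le21$, or if $K=3$ and $C\le6$. For every fixed $K\ge3$ and $C$, local algorithms miss it by a margin independent of their radius. Our proof gives no explicit bound on how large $C$ must be.

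## I. INTRODUCTION

A vertex set $\mathcal D$ of an $N$-vertex graph $G$ is a CD set if every component of $G-\mathcal D$ has at most $C$ vertices. We write $\rho_C(G)$ for the least possible value of $|\mathcal D|/N$. It measures the robustness of a network, and also the cost of a vaccination that confines every outbreak to $C$ individuals [1,2].

Qin [3] studied finite $C$ through a spin-glass model. He estimated the minimum density from the point where the replica-symmetric entropy vanishes, and found numerically that it approaches its limit $\rho_\infty$ at a rate close to $1/C$. He also observed that large remaining components become more frequent as their size approaches $C$.

At small degree, exact results are known in the limit $C\to\infty$, where dismantling is equivalent to decycling [1]. For random cubic graphs $\rho_\infty=1/4$, by Edwards and Farr [4] or Bau, Wormald and Zhou [5]. For degree four $\rho_\infty=1/3$, as predicted in [5,6] and shown by Lichev and Mitsche [7]. Breaking up the remaining forest gives $\rho_C\le\rho_\infty+(1-\rho_\infty)/(C+1)+o(1)$ [1]. This exceeds the edge-counting lower bound by a factor $K-1$ in the $1/C$ term. At large degree, Rahman [8] found the leading asymptotics, and Ding, Sly and Sun [9] solved the case $C=1$. We know of no earlier exact value for a finite $C\ge2$ at degree three or four.

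Qin's size profile suggests a question: can essentially *all* remaining components have the maximal size, with essentially no edges inside $\mathcal D$? We show that for large fixed $C$ this happens on random regular graphs of degree $K\ge3$ precisely when $K\le4$. For these two degrees and large fixed $C$, this determines the limiting density exactly.

We use the second moment method, in the entropy form of Backhausz, Bordenave and Szegedy [10]. The work lies in verifying their criterion with no error term, on an alphabet that grows with $C$. At $C=\infty$ we reduce it to a problem on edge orientations, in the spirit of Bowen's $f$-invariant [11]. For $K=4$ these orientations are the star decompositions counted by Delcourt and Postle [12]. We then prove that the criterion survives at finite $C$. Perfect solutions are isolated, like those of the locked problems of Zdeborová and Mézard [13], so the overlap argument of Gamarnik and Sudan [14] applies to them.

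Section II introduces the model. Section III states and proves the results, and Sec. IV discusses them. Two technical lemmas are proved in the appendices.

## II. EDGE-LABEL MODEL OF PERFECT DISMANTLING

Fix $K\ge3$ and $C\ge1$, and put
$$r=K-1,\qquad q=rC+1,\qquad \ell=(K-2)C+2,\qquad \rho^*=\frac{\ell}{2q}.$$
We generate $G$ by pairing $KN$ half-edges uniformly, and "whp" means with probability tending to one as $N\to\infty$. We use three standard facts.

* **(F1)** $G$ is simple with probability bounded away from zero, so whp statements transfer to the uniform simple graph. The expected number of cycles of each fixed length is bounded [15].
* **(F2)** A function that changes by $O(1)$ under a switching of two pairs deviates from its mean by $t$ or more with probability at most $2e^{-\Omega(t^2/N)}$ [15, Theorem 2.19].
* **(F3)** For every $\xi>0$ there is $\xi'>0$ such that whp every set of $m\le\xi'N$ vertices spans at most $(1+\xi)m$ edges [1, proof of Theorem 1].

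Call $G$ *typical* if it has at most $\ln N$ cycles of length at most $C$. This holds whp.

Let a CD set $\mathcal D$ span $e(\mathcal D)$ edges, and let $G-\mathcal D$ have $\kappa$ components and cycle rank $\gamma$. Counting the edges of $G-\mathcal D$ gives $KN/2-K|\mathcal D|+e(\mathcal D)=N-|\mathcal D|-\kappa+\gamma$. Equivalently, with $T$ running over the components,
$$q\,(|\mathcal D|-\rho^*N)=C\,e(\mathcal D)+\sum_T(C-|T|)-C\gamma. \tag{1}$$
Hence $\rho_C(G)\ge\rho^*-O(\ln N/N)$ for typical $G$.

A component is *full* if it is a tree with $C$ vertices. A vertex is *good* if it lies in a full component, or lies in $\mathcal D$ and has all its neighbours in full components. Other vertices are *bad*. A perfect set has no bad vertices and has size $\rho^*N$. By (1), for typical $G$, fixed $\varepsilon>0$ and large $N$,
$$|\mathcal D|\le(\rho^*+\varepsilon)N\quad\Longrightarrow\quad\text{there are }O(\varepsilon N)\text{ bad vertices}. \tag{2}$$

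We now label half-edges by $\{0,\dots,C\}$ and write $\bar a=C-a$ for the *reflection* of a label. A labelling is *compatible* if every edge carries a label and its reflection. The *star* of a vertex is its $K$-tuple of labels. Let
$$\Omega=\{(C,\dots,C)\}\cup\{(a_1,\dots,a_K):a_1+\dots+a_K=C-1\}.$$

Perfect sets correspond bijectively to compatible labellings with all stars in $\Omega$. Given a perfect set, put the label $C$ on each half-edge at $\mathcal D$. Label each half-edge at a tree $T$ by the number of vertices of $T$ reached through it.

Conversely, let $\mathcal D$ be the set of vertices with star $(C,\dots,C)$. A half-edge leads into $\mathcal D$ exactly when its label is $0$, so $\mathcal D$ is independent. Outside $\mathcal D$, a label $a\ge1$ leads to a vertex whose other labels sum to $a-1$. Labels therefore decrease along non-backtracking walks in $G-\mathcal D$, which is thus a forest. By induction the labels count the vertices behind them, so every component is full.

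Let $B(z)=\sum_aB_az^a$ solve $B=1+zB^r$. Lagrange inversion gives $[z^a]B^j=\frac{j}{ra+j}\binom{ra+j}{a}$. In particular $M:=[z^C]B^2=B_C/\rho^*$. Define a law $\mu$ on $\Omega$ by
$$\mu(C,\dots,C)=\frac{B_C}{M},\qquad \mu(a_1,\dots,a_K)=\frac1M\prod_iB_{a_i}\quad\text{if }\sum_i a_i=C-1.$$
Each coordinate has the reflection-invariant law $\pi(a)=B_aB_{C-a}/M$.

For a law $\nu$ on stars, let $\eta$ be the average of its coordinate marginals. With $H$ denoting entropy, put
$$\Sigma(\nu)=H(\nu)-\tfrac K2H(\eta).$$
Compatibility forces $\eta$ to be reflection invariant. For such $\nu$, subject to integrality, Stirling's formula gives
$$\mathbb E\,\#\{\text{compatible labellings with empirical star law }\nu\}=e^{N\Sigma(\nu)+O(\ln N)}. \tag{3}$$
The first term of $\Sigma$ counts labellings, and the second is the probability that the pairing respects one. The same formula holds for pairs of labellings. Substituting $\mu$ gives
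$$s^*:=\Sigma(\mu)=\frac{K}{2q}\ln B_C+\frac{K-2}{2}\ln\rho^*,\qquad B_C=\frac1q\binom qC. \tag{4}$$

## III. RESULTS

### A. Statistical properties of optimal CD sets

Let $Z(\beta)=\sum_{\mathcal D}e^{-\beta|\mathcal D|}$, summed over CD sets. This is the partition function of [3] with unit costs.

**Theorem 1.** *There is $C_0$ such that the following hold for $K\in\{3,4\}$ and every fixed $C\ge C_0$.*

1. *Whp $\rho_C(G)=\rho^*+O(\sqrt{\ln N/N})$, where*
$$\rho^*=\frac{C+2}{4C+2}\quad(K=3),\qquad \rho^*=\frac{C+1}{3C+1}\quad(K=4).$$
2. *Whp every minimum CD set spans $o(N)$ edges and leaves all but $o(N)$ of the remaining vertices in trees with exactly $C$ vertices.*
3. *We have $s^*>0$. For every $\delta>0$ and every sufficiently large fixed $\beta$, whp $|N^{-1}\ln Z(\beta)+\beta\rho^*-s^*|<\delta$.*

**Theorem 2.** *Suppose that $K\ge5$, or $K=4$ and $C\le21$, or $K=3$ and $C\le6$. Then there is $\varepsilon=\varepsilon(K,C)>0$ such that whp $\rho_C(G)\ge\rho^*+\varepsilon$.*

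*Proof of Theorem 2.* There are $C!\,K^CB_C/\ell$ ways to pair half-edges of $C$ given vertices into a tree. Indeed, marking one of its $\ell$ free half-edges turns it into a labelled plane $r$-ary tree, with a choice of parent half-edge at each vertex. For $N=2qm$, a perfect set has $\ell m$ vertices and leaves $Km$ trees. The expected number of perfect sets is therefore
$$\frac{N!}{(\ell m)!\,(Km)!}\Big(\frac{K^CB_C}{\ell}\Big)^{Km}\frac{(K\ell m)!}{(KN-1)!!}=e^{Ns^*+O(\ln N)}.$$
By (3), $\Sigma(\nu)\le s^*$ for every rational law on $\Omega$ with reflection-invariant $\eta$. By continuity this holds for every such law.

Now let $G$ be typical and $|\mathcal D|\le(\rho^*+\varepsilon)N$. Label the edges that meet full components as in Sec. II, and give every other edge the labels $0$ and $C$. By (2), all but $O(\varepsilon N)$ stars lie in $\Omega$, and the labelling determines $\mathcal D$ up to $O(\varepsilon N)$ vertices. Continuity of $\Sigma$ and (3) show that for each $\delta>0$ there is $\varepsilon>0$ such that, for large $N$,
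$$\mathbb E\big[\#\{\mathcal D:|\mathcal D|\le(\rho^*+\varepsilon)N\};\ G\text{ typical}\big]\le e^{N(s^*+\delta)}. \tag{5}$$
It remains to check that $e^{2qs^*}=B_C^K(\rho^*)^{(K-2)q}<1$.

For $K=3$ and $C=1,\dots,6$, its values to three decimals are $0.125$, $0.082$, $0.093$, $0.139$, $0.251$ and $0.510$.

In general $\rho^*=\frac{r-1}{2r}\big(1+\frac{K}{(r-1)q}\big)$. For $K=4$, Stirling's upper bound on $\binom{3C}{C}$ then gives $e^{qs^*}\le0.148\,(27/16)^C/C^3$. The right side is log-convex, and it is below one at $C=1$ and $C=21$.

For $K\ge5$, put $\theta=r^r/(r-1)^{r-1}\le er$. Since $B_C\le\theta^C/((r-1)C+1)$,
$$e^{2qs^*}\le\Big(\frac{e}{(r-1)C+1}\Big)^K\Big[\theta\Big(\frac{r}{2^{r-1}}\Big)^r\Big]^C\le(er\,2^{-r})^C<1.\qquad\square$$

Theorem 1 rests on an inequality for two random stars $X=(A_i)$ and $X'=(A_i')$. Call the pair *admissible* if the pairs $(A_i,A_i')$ are exchangeable and $(A_1,A_1')$ has the same law as $(\bar A_1,\bar A_1')$. With $I$ denoting mutual information, put
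$$\Delta(X,X')=I(X;X')-\tfrac K2\,I(A_1;A_1').$$

**Proposition 3.** *For $K\in\{3,4\}$ and all sufficiently large $C$, every admissible pair with both marginals $\mu$ has $\Delta\ge0$.*

*Proof of Theorem 1, given Proposition 3.* First let $N$ be a multiple of $2M$. Let $Q$ count compatible labellings with empirical star law $\mu$, so that $\mathbb EQ=e^{Ns^*+O(\ln N)}$.

The empirical law $\nu$ of two such labellings has marginals $\mu$ and a reflection-invariant $\eta$. Averaging over permutations of the $K$ positions makes $\nu$ admissible and does not decrease $\Sigma$. For admissible $\nu$ we have $\Sigma(\nu)=2s^*-\Delta\le2s^*$. Thus $\mathbb EQ^2\le N^{O(1)}(\mathbb EQ)^2$.

By the Paley–Zygmund inequality, $Q\ge\mathbb EQ/2$ with probability at least $N^{-O(1)}$. On that event
$$N\rho_C(G)\le\rho^*N,\qquad \ln Z(\beta)\ge N(s^*-\beta\rho^*)-O(\ln N).$$
Adding an edge changes the two left sides by at most $1$ and $\ln(1+e^\beta)$, since one endpoint can be added to any CD set. By (F2), both inequalities hold whp with an error $O(\sqrt{N\ln N})$.

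For general $N$, delete fewer than $2M$ vertices and pair the freed half-edges uniformly. This gives a uniform pairing on a multiple of $2M$ vertices, and changes both quantities by $O(1)$.

Parts 1 and 2 now follow from (1). As $C\to\infty$, $s^*$ tends to $\frac12\ln2$ for $K=3$ and to $\frac13\ln\frac{27}{16}$ for $K=4$, so $s^*>0$. For the upper bound in part 3, apply (1), (5) and Markov's inequality to the sets of size at most $(\rho^*+\varepsilon)N$. The other sets contribute at most $2^Ne^{-\beta(\rho^*+\varepsilon)N}$. $\square$

### B. The pair inequality in the large $C$ limit

In this subsection, the next one and the appendices, implied constants depend only on $K$.

We first record an identity, valid for all the alphabets below. Let $\nu$ be the law of an admissible pair with marginals $\mu$, and let $\eta$ be the law of $(A_1,A_1')$. Put
$$\lambda=\mu\otimes\mu,\qquad \phi=\sqrt{\frac{\eta}{\pi\otimes\pi}},\qquad \tilde\nu=\frac{\lambda}{\mathcal Z}\prod_i\phi(A_i,A_i'),$$
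where $\mathcal Z$ normalizes $\tilde\nu$. Expanding the relative entropy gives
$$\Delta=\mathrm{KL}(\nu\|\tilde\nu)-\ln\mathcal Z. \tag{6}$$

Let $\tau(k)=\frac{r-1}{r}B_k\theta^{-k}$, with $\theta$ as above. Then
$$\tau(0)=\frac{r-1}{r},\qquad \tau(k)=\frac1r\sum_{k_1+\dots+k_r=k-1}\ \prod_i\tau(k_i)\quad(k\ge1). \tag{7}$$
So $\tau$ is the law of the number of internal vertices of a critical branching process. Stirling's formula gives $\tau(k)\asymp(k+1)^{-3/2}$. For $\sum_ia_i=C-1$ we have
$$\mu(a_1,\dots,a_K)=\frac{\rho^*}{r-1}\,\frac{\prod_i\tau(a_i)}{\tau(C)},\qquad\text{and also}\qquad \pi(a)=\rho^*\frac{\tau(a)\tau(C-a)}{\tau(0)\tau(C)}. \tag{8}$$

Encode a label $a$ by a *sign* $\sigma$ and a *size* $L$: use $(-,a)$ if $a\le C/2$, and $(+,C-a)$ otherwise. By (8), $\pi(a)\asymp(L+1)^{-3/2}$ uniformly in $C$. As $C\to\infty$, $\mu$ converges in total variation to the following law $\mu_\infty$.

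* With probability $(r-1)/(2r)$, all labels are $(+,0)$.
* For each $j$, with probability $1/(2r)$, only $\sigma_j$ is $+$. The other sizes are then independent with law $\tau$, and $L_j=1+\sum_{i\ne j}L_i$.

Under $\mu_\infty$ each label has a uniform sign and an independent size of law $\tau$. Reflection flips the sign.

**Lemma 4.** *Let $K\in\{3,4\}$.*

*(a) An admissible pair with marginals $\mu_\infty$ has $\Delta\ge0$, with equality only if the stars are independent.*

*(b) Let $U\in L^2(\mu_\infty\otimes\mu_\infty)$ be invariant under simultaneous permutations of positions, with $\mathbb E[U|X]=\mathbb E[U|X']=0$. Suppose that $u=\mathbb E[U|A_1,A_1']$ is reflection invariant. Then $\Delta_2(U):=\|U\|^2-\frac K2\|u\|^2\ge0$, with equality only if $U=0$.*

*Proof.* **Step 1: both statements for the sign vectors $\sigma,\sigma'$.** The moments $m_k=\mathbb E[\sigma_1\cdots\sigma_k]$ equal $(r-1+(-1)^k(K-2k))/(2r)$. For $k=1,\dots,K$ they are $(0,0,1)$ if $K=3$ and $(0,\frac13,\frac23,-\frac13)$ if $K=4$.

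Since single signs are uniform, $\phi=x+y\sigma_1\sigma_1'$ with $x^2+y^2=1$ and $x\ge|y|$. Then $\mathcal Z=\sum_k\binom Kkm_k^2x^{K-k}y^k$, that is,
$$\mathcal Z=x^3+y^3\quad(K=3),\qquad \mathcal Z=1-\tfrac49y^2\big(x^2+2(x-y)^2\big)\quad(K=4).$$
In both cases $\mathcal Z<1$ unless $y=0$. By (6), statement (a) holds for signs.

In (b), $u=t\sigma_1\sigma_1'$ for some $t$. By Cauchy–Schwarz,
$$(Kt)^2=\Big\langle U,\sum_i\sigma_i\sigma_i'\Big\rangle^2\le K(1+rm_2^2)\|U\|^2\le\tfrac43K\|U\|^2.$$
Hence $\Delta_2(U)\ge\|U\|^2/3$.

**Step 2: removing the sizes in (a).** Let $(X,Y)$ be admissible, where $X$ has law $\mu_\infty$ and $Y$ is either another such star or the sign vector of one. We claim that $\Delta(X,Y)\ge\Delta(\sigma,Y)$. We also claim that if equality holds and $\sigma$ is independent of $Y$, then $X$ is independent of $Y$.

Since $H(X|\sigma)=\frac K2H(\tau)=\frac K2H(L_1|\sigma_1)<\infty$,
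$$\Delta(X,Y)-\Delta(\sigma,Y)=\tfrac K2H(L_1|\sigma_1,Y_1)-H(X|\sigma,Y).$$
By reflection, $H(L_1|\sigma_1,Y_1)=H(L_1|Y_1,\sigma_1=-)$. Given $\sigma$, the sizes at the minus positions determine $X$, and each position is minus with probability $1/2$. So the difference is nonnegative, by subadditivity and because conditioning reduces entropy.

Equality forces the sizes at minus positions to be independent given $(\sigma,Y)$, with laws $p(\cdot|Y_i)$, where
$$p(k|y)=\Pr(L_1=k\mid\sigma_1=-,Y_1=y).$$
Suppose also that $\sigma$ is independent of $Y$. By reflection, $p(k|\bar y)=\Pr(L_1=k\mid\sigma_1=+,Y_1=y)$. Therefore $p(0|\bar y)=\tau(0)$, and for $k\ge1$,
$$p(k|\bar y)=\frac1r\,\mathbb E\Big[\sum_{k_2+\dots+k_K=k-1}\ \prod_{i\ge2}p(k_i|Y_i)\ \Big|\ Y_1=y\Big].$$
Induction and (7) give $p(\cdot|y)=\tau$, which proves the claim.

Applying the claim to each star in turn gives $\Delta(X,X')\ge\Delta(\sigma,X')\ge\Delta(\sigma,\sigma')\ge0$, together with the equality case.

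**Step 3: removing the sizes in (b).** Let $Y$ be as in Step 2, but now independent of $X$, and let $U=U(X,Y)$ satisfy the hypotheses of (b). Put
$$U^0=\mathbb E[U|\sigma,Y],\quad u^0=\mathbb E[U|\sigma_1,Y_1],\quad g=(u-u^0)\mathbf 1_{\{\sigma_1=-\}},\quad S=\sum_ig(A_i,Y_i).$$
The function $U^0$ inherits those hypotheses. Given $(\sigma,Y)$, the terms of $S$ are independent and centred. Thus $S\perp U^0$ and $\|S\|^2=\langle U,S\rangle=K\|g\|^2$. Reflection gives $\|u\|^2-\|u^0\|^2=2\|g\|^2$. Hence
$$\Delta_2(U)-\Delta_2(U^0)=\|U-U^0-S\|^2\ge0,$$
where $\Delta_2(U^0)=\|U^0\|^2-\frac K2\|u^0\|^2$.

If equality holds and $U^0=0$, then $U=S$, and
$$g((-,k),\bar y)=u((+,k),y)=\mathbb E[S\mid A_1=(+,k),Y_1=y].$$
The right side involves $g$ only at sizes below $k$. By induction $g=0$, so $U=0$. Applying this to each star in turn and using Step 1 proves (b). $\square$

### C. The pair inequality for finite $C$

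Lemma 4(a) and continuity give only $\Delta\ge-o(1)$ as $C\to\infty$, which would leave an exponential loss in the second moment. To remove the error we rescale a hypothetical counterexample.

Expectations and $L^2$ norms below refer to $\lambda$. For a function $f$ of a pair of labels, write $f_i=f(A_i,A_i')$ and
$$\mathcal E(f)=\|f\|^2-r\,\mathbb E[f_1f_2].$$
Let $\mathcal E_\infty$ be the same form under $\lambda_\infty=\mu_\infty\otimes\mu_\infty$.

*Proof of Proposition 3.* Suppose that admissible laws $\nu=\nu_C$ with $\Delta<0$ exist along a sequence $C\to\infty$. We pass to subsequences freely.

**Step 1: the stars become independent.** The marginals converge, so we may assume that $\nu$ converges to an admissible law with marginals $\mu_\infty$. All sizes have uniformly bounded moments of order $1/4$, so the entropies in $\Delta$ converge. The limit has $\Delta\le0$, and by Lemma 4(a) it equals $\lambda_\infty$.

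Hence $h=\|\phi-1\|\to0$. Also $h>0$, since otherwise $\Delta=I(X;X')\ge0$. Write $\phi=1+hw$. Then $\|w\|=1$, and $\|\phi\|=1$ gives $\mathbb Ew=-h/2$. We may assume that $w\to w_\infty$ pointwise, where $w_\infty$ is reflection invariant and $\|w_\infty\|\le1$.

**Step 2: rescaling.** Expand $\prod_i(1+hw_i)$ and bound the higher terms by Lemma 6(i) of Appendix A. This gives
$$\ln\mathcal Z=-\tfrac K2h^2\mathcal E(w)+O(h^3),\qquad \Big\|\tilde\nu-\lambda\Big(1+h\sum_iw_i\Big)\Big\|_{\ell^1}=O(h^2). \tag{9}$$
By (6),
$$h^{-2}\,\mathrm{KL}(\nu\|\tilde\nu)+\tfrac K2\mathcal E(w)\le O(h). \tag{10}$$
Since $|\mathcal E(w)|\le K$, we get $\sum(\sqrt\nu-\sqrt{\tilde\nu})^2\le\mathrm{KL}(\nu\|\tilde\nu)=O(h^2)$.

For every set $F$ of pairs of stars, Cauchy–Schwarz now gives
$$h^{-1}\sum_F|\nu-\tilde\nu|=O\big(\sqrt{\nu(F)+\tilde\nu(F)}\big),\qquad \mathbb E[|w_i|;F]\le\sqrt{\lambda(F)}.$$
The laws $\nu$, $\tilde\nu$ and $\lambda$ all tend to $\lambda_\infty$, so these bounds control the tails uniformly. Along a subsequence we therefore have, in $\ell^1$,
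$$\frac{\nu-\tilde\nu}{h}\to V\lambda_\infty,\qquad \frac{\nu-\lambda}{h}\to U\lambda_\infty,\qquad U=V+\sum_i(w_\infty)_i,$$
for some function $V$.

Write $\mathrm{KL}(\nu\|\tilde\nu)=\sum\tilde\nu\,\psi(\nu/\tilde\nu)$ with $\psi(t)=t\ln t-t+1\ge0$. Fatou's lemma gives
$$\liminf h^{-2}\,\mathrm{KL}(\nu\|\tilde\nu)\ge\tfrac12\|V\|^2. \tag{11}$$
In particular $V,U\in L^2(\lambda_\infty)$.

The $\ell^1$ convergence lets us take marginals. Both star marginals of $\nu-\lambda$ vanish, and $(\phi^2-1)/h\to2w_\infty$ pointwise. So $U$ satisfies the hypotheses of Lemma 4(b) with $u=2w_\infty$. Expanding the square of $V=U-\sum_i(w_\infty)_i$ gives
$$\|V\|^2+K\mathcal E_\infty(w_\infty)=\|U\|^2-2K\|w_\infty\|^2=\Delta_2(U). \tag{12}$$

**Step 3: labels of large size.** Part of the norm of $w$ may escape to labels whose size grows with $C$. Lemma 7 of Appendix B shows that this part has a positive cost: for some $c>0$,
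$$\liminf\mathcal E(w)\ge\mathcal E_\infty(w_\infty)+c\,(1-\|w_\infty\|^2). \tag{13}$$
Combining (10)–(13),
$$\Delta_2(U)+Kc\,(1-\|w_\infty\|^2)\le0.$$
Both terms are nonnegative, so both vanish. Lemma 4(b) then gives $U=0$ and hence $w_\infty=0$. This contradicts $\|w_\infty\|=1$. $\square$

### D. Local algorithms

A *local algorithm* gives the vertices independent, identically distributed marks. It decides whether $v\in\mathcal D$ by a fixed function of the marked ball of fixed radius around $v$, and it must always return a CD set. Message passing with a bounded number of synchronous rounds and local removal rules is of this kind. Decimation with an unbounded number of rounds is not covered.

**Theorem 5.** *For every $K\ge3$ and $C\ge1$ there is $\varepsilon>0$ such that every local algorithm, of any fixed radius, whp removes at least $(\rho^*+\varepsilon)N$ vertices. For $K\in\{3,4\}$ and $C\ge C_0$, local algorithms therefore miss the optimum by a linear number of vertices.*

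*Proof.* We first show that near-perfect sets are either very close or far apart. Take two CD sets $\mathcal D,\mathcal D'$ of size at most $(\rho^*+\varepsilon)N$, and let $m=|\mathcal D\triangle\mathcal D'|>0$. Suppose that together they have at most $m/4$ bad vertices.

Let $v\in\mathcal D\setminus\mathcal D'$ be good for $\mathcal D$. Each neighbour of $v$ lies in a full component $T$ of $G-\mathcal D$. The connected set $T\cup\{v\}$ has $C+1$ vertices, so $T$ meets $\mathcal D'$. Thus each edge at $v$ starts a path of length at most $C$ ending in $\mathcal D'\setminus\mathcal D$. The same holds with the two sets exchanged.

Form a subgraph from $\mathcal D\triangle\mathcal D'$ and one such path for each of these edges. It has at most $(1+KC)m$ vertices. At least $3m/4$ of them have degree $K$, and at most $m/4$ have degree below two. So its number of edges exceeds its number of vertices by at least $m/8$.

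By (F3), whp this forces $m\ge c_1N$, where $c_1=c_1(K,C)\in(0,1/4)$. Together with (2), whp no two such sets satisfy
$$c_2\varepsilon N\le|\mathcal D\triangle\mathcal D'|<c_1N, \tag{14}$$
where $c_2=c_2(K,C)$. Fix $\varepsilon<\min\{1/4,\,c_1/(2c_2)\}$.

Suppose a local algorithm removes the root of the infinite $K$-regular tree with probability $p<\rho^*+\varepsilon$. Resample the marks of $G$ one at a time, obtaining outputs $\mathcal D_0,\dots,\mathcal D_N$. Consecutive outputs differ in $O(1)$ vertices. By (F1) and the bounded differences inequality, whp all of them have size $pN+o(N)$. In particular $p\in[1/4,3/4]$, by (1).

Given $G$, the first and last outputs are independent. So whp they differ in $2p(1-p)N+o(N)>N/4$ vertices. Some pair $\mathcal D_0,\mathcal D_j$ then satisfies (14), a contradiction. Hence $p\ge\rho^*+\varepsilon$, and the theorem holds with $\varepsilon/2$. $\square$

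## IV. CONCLUSION AND DISCUSSION

For $K\in\{3,4\}$ and $C\ge C_0$, the limiting density satisfies
$$\rho_C-\rho_\infty=\frac{K}{2(K-1)\,((K-1)C+1)}.$$
This proves the $1/C$ law observed in [3] for these degrees, with coefficients $3/8$ and $2/9$.

Two other features of this regime differ from the picture in [3]. The entropy stays positive at zero temperature, so the optimum is not marked by its vanishing. (The value $\rho_\infty=0.24236$ reported there for $K=3$ lies below the bound from (1).) Also, the exponential size profile seen there for $K=5$ and $10$ is replaced by a point mass at $C$.

Our argument uses compactness and does not determine $C_0$. The entropy (4) first becomes positive at $C=7$ for $K=3$ and at $C=22$ for $K=4$. By analogy with locked problems [13], we conjecture that these are the true thresholds. We also do not know whether a polynomial-time algorithm can reach the optimum in the regime of Theorem 1.

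## APPENDIX A: ESTIMATES UNIFORM IN $C$

For a function $g$ of one label, put $\bar g(a)=g(\bar a)$ and $(Pg)(a)=\mathbb E[g(A_2)|A_1=a]$. With norms in $L^2(\pi)$, let $\Gamma(g)=\|g\|^2-\|Pg\|^2\ge0$.

**Lemma 6.** *The following hold uniformly in $C\ge2$.*

*(i) For functions $f^{(1)},\dots,f^{(K)}$ of a pair of labels, $\mathbb E\prod_i|f^{(i)}(A_i,A_i')|=O\big(\prod_i\|f^{(i)}\|\big)$.*

*(ii) For all $a$ and $R\ge1$, $\Pr(L_2>R\mid A_1=a)\le1/r+O(R^{-1/2})$.*

*(iii) There is $c_0>0$ such that $\Gamma(g)+\Gamma(\bar g)\ge c_0\operatorname{Var}g$ for all $g$.*

*Proof.* (i) First consider one star and functions $g_i\ge0$. The star $(C,\dots,C)$ contributes $O(\prod\|g_i\|)$ to $\mathbb E\prod g_i(A_i)$, since $\pi(C)\ge1/4$.

Among the other stars, take those in which $a_j$ is a largest label. By (8), $\mu(a_1,\dots,a_K)=O(\prod_{i\ne j}\pi(a_i))$ there, and the other labels determine $a_j$. Cauchy–Schwarz, separating $g_j$ from the other factors, bounds their contribution by $O(\prod\|g_i\|)$. Summing over $j$ gives the bound for one star.

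For two stars, apply this bound to $X'$ with $X$ fixed. Then apply it to $X$ with the functions $a\mapsto\|f^{(i)}(a,\cdot)\|$.

(ii) The probability is zero if $a=C$. If $a=C-j$ with $j\ge1$, the other $r$ labels sum to $j-1$ and have law
$$\frac{1}{r\,\tau(j)}\prod_{i\ge2}\tau(a_i). \tag{15}$$
The largest of them has $\tau(a_i)=O(\tau(j))$. So the second largest exceeds $R$ with probability $O(\sum_{k>R}\tau(k))=O(R^{-1/2})$. The expected number of these labels exceeding $R$ is thus at most $1+O(R^{-1/2})$. Now use exchangeability and $L_2\le A_2$.

(iii) Taking $a_3=j-1$ in (15) shows that $\Pr(A_2=0|A_1=a)\ge c>0$ for all $a<C$. For any law $p$,
$$\operatorname{Var}_pg\ge p(0)\sum_bp(b)(g(b)-g(0))^2.$$
Moreover $\Gamma(g)=\mathbb E\operatorname{Var}(g(A_2)|A_1)$, and $A_1<C$ exactly when $A_2<C$. Hence
$$\Gamma(g)\ge c\sum_{b<C}\pi(b)(g(b)-g(0))^2,\qquad \Gamma(\bar g)\ge c\sum_{b>0}\pi(b)(g(b)-g(C))^2.$$
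Since $\pi(1)$ is bounded below, the two terms with $b=1$ control $(g(C)-g(0))^2$. So $\Gamma(g)+\Gamma(\bar g)\ge c_0\|g-g(0)\|^2\ge c_0\operatorname{Var}g$. $\square$

## APPENDIX B: LABELS OF LARGE SIZE

**Lemma 7.** *In the setting of Sec. III C, inequality (13) holds along a subsequence, with $c=c_0/16$.*

*Proof.* Pass to a subsequence along which $\mathbb E[w^2;L=k]$ and $\mathbb E[w^2;L'=k]$ converge for every $k$. Here $o(1)$ denotes a quantity that vanishes when first $C\to\infty$ and then $R\to\infty$. The limits are summable in $k$, so $\mathbb E[w^2;R^{1/4}<L\le R]=o(1)$, and likewise for $L'$.

Split $w$ into
$$z^{0}=w\mathbf 1_{\{L,L'\le R\}},\qquad z^{1}=w\mathbf 1_{\{L>R\}},\qquad z^{2}=w\mathbf 1_{\{L\le R<L'\}}.$$
Pointwise convergence gives $\mathcal E(z^0)=\mathcal E_\infty(w_\infty)+o(1)$ and $\|z^0\|^2=\|w_\infty\|^2+o(1)$.

**Cross terms.** The three parts have disjoint supports. Take any two of them. After exchanging the stars if necessary, one part $f$ is supported on $\{L>R\}$ and the other part $g$ on $\{L\le R\}$. The stars are independent under $\lambda$, so
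$$(\mathbb Ef_1g_2)^2\le\mathbb E[g_2^2;L_1>R]\le\mathbb E[w^2;R^{1/4}<L\le R]+\max_b\frac{\Pr(L_1>R)}{\pi(b)}.$$
The maximum runs over labels of size at most $R^{1/4}$ and is $O(R^{-1/2+3/8})$. Hence $\mathcal E(w)=\sum_j\mathcal E(z^j)+o(1)$.

**Diagonal terms.** Let $f$ be supported on $\{L>R\}$ with $\|f\|\le1$, and write $f^a=f(a,\cdot)$. Then
$$\mathbb Ef_1f_2=\sum_{a,b}\Pr(A_1=a,A_2=b)\,\langle f^a,Pf^b\rangle,$$
where only labels of size greater than $R$ contribute. Bound each inner product by $\frac12(\|f^a\|^2+\|Pf^b\|^2)$ and apply Lemma 6(ii). This gives
$$\mathcal E(f)\ge\tfrac12\sum_a\pi(a)\,\Gamma(f^a)-o(1). \tag{16}$$
With the stars exchanged, it follows that $\mathcal E(z^2)\ge-o(1)$.

For $f=z^1$, reflection invariance gives $f^{\bar a}=\overline{f^a}$. By Lemma 6(iii), the right side of (16) is at least $\frac{c_0}4\sum_a\pi(a)\operatorname{Var}f^a-o(1)$.

Since $\eta$ has first marginal $\pi$, each row $\phi^a=1+hw^a$ is nonnegative and has norm one. Its mean $t$ thus lies in $[0,1]$, and
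$$\operatorname{Var}\phi^a=1-t^2\ge1-t=\tfrac12\|\phi^a-1\|^2.$$
So $\operatorname{Var}w^a\ge\frac12\|w^a\|^2$. Collecting the terms,
$$\mathcal E(w)\ge\mathcal E_\infty(w_\infty)+\tfrac{c_0}{8}\,\mathbb E[w^2;L>R]-o(1).$$
The same bound holds with $L'$ in place of $L$. The two tail expectations sum to at least $1-\|z^0\|^2$, so averaging the two bounds proves (13). $\square$

## REFERENCES

[1] S. Janson and A. Thomason, Dismantling sparse random graphs, Combin. Probab. Comput. **17**, 259 (2008).

[2] A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborová, Network dismantling, Proc. Natl. Acad. Sci. USA **113**, 12368 (2016).

[3] S.-M. Qin, Spin-glass model for the C-dismantling problem, arXiv:1811.11394.

[4] K. Edwards and G. Farr, Fragmentability of graphs, J. Combin. Theory B **82**, 30 (2001).

[5] S. Bau, N. C. Wormald and S. Zhou, Decycling numbers of random regular graphs, Random Struct. Alg. **21**, 397 (2002).

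[6] A. Guggiola and G. Semerjian, Minimal contagious sets in random regular graphs, J. Stat. Phys. **158**, 300 (2015).

[7] L. Lichev and D. Mitsche, On the decycling number of 4-regular random graphs, arXiv:2003.00538.

[8] M. Rahman, Percolation with small clusters on random graphs, arXiv:1402.7242.

[9] J. Ding, A. Sly and N. Sun, Maximum independent sets on random regular graphs, Acta Math. **217**, 263 (2016).

[10] Á. Backhausz, C. Bordenave and B. Szegedy, Typicality and entropy of processes on infinite trees, arXiv:2102.02653.

[11] L. Bowen, A measure-conjugacy invariant for free group actions, Ann. of Math. **171**, 1387 (2010).

[12] M. Delcourt and L. Postle, Random 4-regular graphs have 3-star decompositions asymptotically almost surely, arXiv:1610.01113.

[13] L. Zdeborová and M. Mézard, Locked constraint satisfaction problems, arXiv:0803.2955.

[14] D. Gamarnik and M. Sudan, Limits of local algorithms over sparse random graphs, arXiv:1304.1831.

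[15] N. C. Wormald, Models of random regular graphs, in *Surveys in Combinatorics, 1999*, London Math. Soc. Lecture Note Ser. **267**, pp. 239–298.
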